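# Misspecified Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling when the reward function is only within $\epsilon$, in the max norm, of a draw from the prior. The algorithm samples from the exact posterior and is not told $\epsilon$. Existing sensitivity bounds compare priors by density ratio or total variation, and they are vacuous in this setting. For $d$-dimensional linear bandits with bounded rewards, $\epsilon\le1/d$ and horizons $T\gtrsim\epsilon^{-2}$, we show that the worst-case Bayesian regret is $T\min\{1,\epsilon(d+\sqrt d\,\log T/\log d)\}$, up to a factor $O(\log^{3/2}(1/\epsilon))$. The first term means that Thompson sampling amplifies misspecification by $d$, although $\sqrt d$ is achievable. The second means that it *unlearns*: for arbitrarily small $\epsilon$, it can find near-optimal actions and then drift to the worst one. With i.i.d. action sets, this drift occurs even in the plane under a standard Gaussian prior, and it also affects LinUCB. Our upper bound extends to Gaussian process priors.

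## 1 Introduction

Thompson sampling [22] is a standard method for advertising, recommendation and Bayesian optimization [6, 19]. In each round, it draws a reward function from the posterior and plays an action that is optimal for the draw. If the true function comes from the prior, its Bayesian regret in a $d$-dimensional linear bandit is $\tilde O(d\sqrt T)$, without any tuning [19].

The proof of this guarantee uses the fact that, given the data, the posterior draw and the truth have the same distribution. A small nonlinearity in the rewards destroys this identity, and so does a small translation of a discrete prior. In both cases, the true function may lie outside the support of the prior. Frequentist analyses do not fill the gap. They inflate the posterior variance [2], and without inflation the algorithm can fail on individual instances [11]. To our knowledge, it has been open how much regret exact Thompson sampling incurs when the rewards differ from the model by at most $\epsilon$.

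In this paper, we answer this question for linear bandits, up to a factor that is polylogarithmic in $1/\epsilon$ and independent of the horizon. Thompson sampling tolerates small misspecification for an exponentially long time, but not forever. Its dependence on the dimension is also worse than that of the best algorithms.

**Related work on misspecified priors.** Russo and Van Roy [19] bound the regret under a wrong prior through the density ratio of the two priors. Liu and Li [17] study its dependence on the prior mass of the true model. Simchowitz et al. [20] show that a total variation error $\delta$ changes the expected reward by $\tilde O(\delta T^2)$. Gaussian priors with wrong hyperparameters are analyzed in [4, 14]. These results give no useful bound when the true law is singular with respect to the prior. For Gaussian process (GP) priors, Neiswanger and Ramdas [18] construct confidence sequences that remain valid under a wrong prior, and Bogunovic and Krause [5] list regret bounds for that case as a direction for future work.

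Economists have studied the long-run behavior of misspecified Bayesian agents [7, 13]. In particular, Frick et al. [9] show that arbitrarily small misspecification can lead to very wrong limiting beliefs. We establish a related effect for Thompson sampling and determine its speed.

**Related work on misspecified bandits.** Uniformly misspecified linear bandits were introduced in [10]. Regret $\tilde O(d\sqrt T+\epsilon\sqrt d\,T)$ can be attained by enlarging confidence sets when $\epsilon$ is known [15, 25]. When it is unknown, elimination [15] and aggregation [8] attain the same rate. Kernelized versions appear in [5]. Randomized exploration has been analyzed with a sampling variance that depends on $\epsilon$ [24], and LinUCB has been analyzed under structured forms of misspecification [3, 16].

We use two ideas from this literature. The first is that misspecification biases a regression estimate by at most $\epsilon\sqrt t$ confidence widths ([25] and [5, Lemma 2]). The second, from the elimination analyses of [15, 5], is to let the optimal action be lost and to add up the resulting losses over doubling epochs.

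**Contributions.** Our results are as follows.

- For linear bandits with any sub-Gaussian prior and i.i.d. action sets, we prove that exact Thompson sampling has regret $\tilde O(d\sqrt T)+O\big(\epsilon T(d\log^{3/2}(1/\epsilon)+\sqrt d\log T/\log d)\big)$. We also give a bound for GP priors.
- We prove lower bounds for both misspecification terms. They hold with a fixed action set, and the true prior is just a translate of the assumed one.
- We construct a two-dimensional contextual problem in which Gaussian Thompson sampling and LinUCB always choose the worst action after $e^{O(1/\epsilon)}$ rounds.

## 2 Problem statement

Let $\mathcal X$ be a set of actions, and let $\pi$ be the learner's prior over functions $g:\mathcal X\to\mathbb R$. Nature draws a pair $(g,f)$ such that
$$g\sim\pi,\qquad \|f-g\|_\infty\le\epsilon. \tag{1}$$
The true reward function $f$ may otherwise depend on $g$ in any way. In round $t$, the learner sees a set $\mathcal A_t\subseteq\mathcal X$, picks $x_t\in\mathcal A_t$, and observes $y_t=f(x_t)+\eta_t$. The sets $\mathcal A_t$ are i.i.d., the $\eta_t$ are i.i.d. $\mathcal N(0,1)$, and these sequences are independent of each other and of $(g,f)$. The action set is *fixed* if $\mathcal A_t=\mathcal X$ always.

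Thompson sampling (TS) draws $g_t$, independently of $\mathcal A_t$, from
$$\pi_t(dh)\propto\exp\Big(-\tfrac12\sum_{s<t}(y_s-h(x_s))^2\Big)\pi(dh),$$
and plays a maximizer of $g_t$ over $\mathcal A_t$. We assume that maxima are attained and that ties are broken by a fixed measurable rule. The Bayesian regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}f(x)-f(x_t)\Big).$$

An instance is *linear* if $\mathcal X$ lies in the unit ball of $\mathbb R^d$ and $g=\langle\theta,\cdot\rangle$, where
$$\mathbb E\exp(\|\theta\|^2/4)\le 2^{d/2}. \tag{2}$$
The prior $\mathcal N(0,I_d)$ satisfies (2). An instance is *bounded* if $\mathcal X$ is finite and $\pi$ is supported on $[-1,1]$-valued functions from a linear space of dimension at most $d$. Every bounded instance is linear in suitable coordinates (Appendix A).

It is convenient to measure regret with respect to $g$. Define
$$v(h)=\mathbb E_{\mathcal A}\max_{x\in\mathcal A}h(x),\qquad r_t=\mathbb E[v(g)-g(x_t)]\ge0.$$
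By (1), $R_T\le\sum_{t\le T}r_t+2\epsilon T$. Throughout, $0<\epsilon\le1/8$ and $L=\log(1/\epsilon)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Regret bounds for misspecified Thompson sampling

We first describe which properties of the posterior survive misspecification. We then state the upper and lower bounds. All proofs are in the appendices.

### 3.1 Learning with a misspecified posterior

Let $\mathcal H_t=(\mathcal A_s,x_s,y_s)_{s<t}$. Write $\mathbb P^0$ and $\mathbb E^0$ for the well-specified process, in which $y_t=g(x_t)+\eta_t$. Any inequality that holds there with an exponential moment carries over to the misspecified process.

**Lemma 1.** *If $\log\mathbb E^0\exp\Psi(g,\mathcal H_t)\le\beta$, then both $\mathbb E\Psi(g,\mathcal H_t)$ and $\mathbb E\Psi(g_t,\mathcal H_t)$ are at most $\beta+\epsilon^2t/2$.*

We apply this to confidence bounds, which are used only in the analysis. Let $\mu_t$ and $\sigma_t$ be functions on $\mathcal X$ computed from $\mathcal H_t$, with $\mu_1=0$ and $\sigma_1\le1$. Let $\Xi_t(h)$ be the least number such that $(h(x)-\mu_t(x))^2\le\Xi_t(h)\sigma_t^2(x)$ for all $x$. We require nondecreasing sequences $\beta_t,\Gamma_t$ with
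$$\log\mathbb E^0\exp(\Xi_t(g)/8)\le\beta_t,\qquad \sum_{s\le t}\sigma_s^2(x_s)\le\Gamma_t\ \text{ for every history}. \tag{3}$$
For linear instances, we can take $\beta_t=\frac d2\log(2t)$ and $\Gamma_t=2d\log(t+1)$ (Appendix A).

After about $\epsilon^{-2}$ rounds, the posterior may have discarded the truth, and the sampled optimal value $v(g_t)$ need no longer resemble $v(g)$. However, $g_t$ still has to explain the rewards already collected. This lets us compare TS with its own past. Put $w_t=(\mathbb E\sigma_t^2(x_t))^{1/2}$.

**Lemma 2.** *Assume (3), and let $I\subseteq\{1,\dots,t-1\}$ be a fixed nonempty set. Then*
$$r_t\le\frac1{|I|}\sum_{s\in I}r_s+2\epsilon\sqrt{t/|I|}+6\big(\sqrt{\beta_t}+\epsilon\sqrt t\big)w_t+\chi.$$
*Here one may take $\chi=0$ if the action set is fixed, and $\chi=\sqrt{(2d+2\epsilon^2t)/|I|}$ for any linear instance.*

### 3.2 Upper bounds

For the first $1/(4\epsilon^2L)$ rounds, TS behaves almost as it does in the well-specified process. From then on, Lemma 2 limits how fast its performance can deteriorate.

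**Theorem 1.** *For every linear instance with $d\ge2$ and every $T\ge1$, Thompson sampling satisfies*
$$R_T\le Cd\sqrt T\log(2T)+C\epsilon T\Big(dL^{3/2}+\sqrt d\,\frac{\log T}{\log d}\Big).$$

The first term is the well-specified rate of [19]. The same argument covers GP priors. Let $\gamma_t=\max\frac12\log\det(I+K_t)$ be the maximum information gain [21], where $K_t$ ranges over the kernel matrices of $t$ actions.

**Theorem 2.** *Let the action set be fixed and finite, and let $\pi=GP(0,k)$ with $k(x,x)\le1$. Put $\beta=\log(2|\mathcal X|)$ and $\gamma=\max\{1,\gamma_{2T}\}$. Then Thompson sampling satisfies*
$$R_T\le C\sqrt{\beta\gamma T}+C\epsilon T\big(\sqrt{\beta\gamma L}+\sqrt{\gamma\log T}+\log T\big).$$

Up to logarithmic factors, including one in $|\mathcal X|$, the second term is the $\epsilon T\sqrt{\gamma_T}$ that [5] obtains by phased elimination for functions of bounded RKHS norm. Theorem 2 needs no such norm bound and no change to the Bayesian algorithm.

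### 3.3 Lower bounds: amplification and drift

The factor $d$ in Theorem 1 is larger than the $\sqrt d$ of [8, 15]. The next result shows that this loss is due to the algorithm. Below, $d_0$ is an absolute constant.

**Theorem 3.** *Let $d\ge d_0$ and $\epsilon\le1/d$. There is a bounded instance with a fixed action set and a uniform prior on finitely many functions such that*
$$R_T\ge c\,\epsilon dT\qquad\text{for all }T\ge C\epsilon^{-2}.$$

For example, at $\epsilon=1/d$ and $T=d^3$, TS has regret $\Omega(T)$, while the algorithm of [8] has regret $\tilde O(T/\sqrt d)$.

The prior in this construction has two halves. One recommends a safe action, and the other recommends risky actions. Even when the best risky action is better by order $\epsilon d$, order $\epsilon^{-2}$ risky plays cannot tell the halves apart. By then, an error of $\epsilon$ in the safe reward has persuaded the posterior to stop taking risks.

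The factor $\log T$ in Theorem 1 is also necessary. It arises even from a constant shift of all rewards, which changes no gap between actions.

**Theorem 4.** *Let $d\ge d_0$ and $\epsilon\le1/d$. There is a bounded instance with a fixed action set and $f=g-\epsilon$ such that*
$$R_T\ge c\,T\min\Big\{1,\ \epsilon\sqrt d\,\frac{\log T}{\log d}\Big\}\qquad\text{for all }T\ge\epsilon^{-12}.$$
*With probability at least $1/4$, Thompson sampling eventually plays only minimizers of $f$.*

Here the actions form levels whose rewards decrease in steps of order $\epsilon\sqrt d$. Data collected on one level are eventually best explained by hypotheses that recommend the next one. TS descends by one level each time the horizon grows by a factor of order $d$.

Together, these results determine the sensitivity of TS.

**Corollary 1.** *Let $d\ge d_0$, $\epsilon\le1/d$ and $T\ge C\epsilon^{-2}$. Let $\mathfrak R$ be the supremum of $R_T$ over bounded instances, and put*
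$$U=T\min\Big\{1,\ \epsilon\Big(d+\sqrt d\,\frac{\log T}{\log d}\Big)\Big\}.$$
*Then $cU/L\le\mathfrak R\le CL^{3/2}U$. If $\log T\ge\sqrt d\,L^{3/2}\log d$, then $cU\le\mathfrak R\le CU$.*

## 4 Drift under a Gaussian prior in the contextual setting

The prior in Theorem 4 is tailored to the proof. We now show that drift also occurs with the prior $\mathcal N(0,I_2)$. In this case, TS draws $\theta_t\sim\mathcal N(\hat\theta_t,V_t^{-1})$, where
$$V_t=I+\sum_{s<t}x_sx_s^\top,\qquad\hat\theta_t=V_t^{-1}\sum_{s<t}y_sx_s. \tag{4}$$

Fix $\ell\in(0,1/10]$ and put $\kappa=\epsilon/4$. Each round is, with equal probability, of one of two kinds.

- In a *forced round*, the only action is $(0,\kappa)$, and its reward is $f=g+\epsilon$.
- In a *choice round*, the actions are $x(z)=(1,z)/\sqrt{1+z^2}$ for $z\in[0,\ell]$, and $f=g$ on all of them.

If $\theta=(a,-b)$ with $a,b\in[1,2]$, then $x(0)$ is the best choice and $x(\ell)$ is the worst. Their rewards differ by at least $\ell$.

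**Theorem 5.** *Let $\epsilon$ be below an absolute constant, and condition on any $\theta=(a,-b)$ with $a,b\in[1,2]$. With probability at least $1/2$, Thompson sampling plays $x(\ell)$ in every choice round after time $\epsilon^{-16}e^{C\ell/\epsilon}$. The same holds for any algorithm that maximizes $\langle\theta_t,\cdot\rangle$ for some $\theta_t$ satisfying $\|\theta_t-\hat\theta_t\|_{V_t}\le t^{1/4}$ whenever $t\ge\epsilon^{-13}$.*

*Consequently, for every $T\ge\epsilon^{-32}$, there is an $\ell$ for which $R_T\ge cT\min\{1,\epsilon\log T\}$.*

The theorem covers LinUCB [1] with its usual radius. For $\ell=1/10$, Theorem 1 shows that the average regret of TS is $\tilde O(\epsilon)$ at polynomial horizons beyond $\epsilon^{-2}$. Theorem 5 shows that it later returns to a constant. Together, they place the time of this return at $e^{\Theta(1/\epsilon)}$.

Short, misspecified feature vectors were used against LinUCB in [15], with action sets that change partway through the run. In our instance the environment is stationary, and the drift is produced by the learner's own choices.

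## 5 Conclusion

We have determined the worst-case regret of exact Thompson sampling in uniformly misspecified linear bandits, up to a factor $O(\log^{3/2}(1/\epsilon))$. The algorithm loses order $\epsilon d$ per round because it may stop exploring too early. It loses a further $\epsilon\sqrt d$ each time the horizon grows by a factor of order $d$.

Besides the remaining logarithmic gap, two questions about Gaussian priors stay open. We do not know whether they also suffer amplification by $d$, or whether they can drift when the action set is fixed.

# Supplementary Material

## A Standard facts and auxiliary results

**Change of measure.** The Donsker–Varadhan inequality states that $\mathbb E_P\Psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\Psi$.

**Uniform convergence.** Consider a class of sets of VC dimension $D$ and $M$ i.i.d. samples. The expected largest difference between the empirical frequency and the probability of a set in the class is at most $C\sqrt{D/M}$ [23, Section 8.3].

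**Self-normalized sums.** Let $x_s$ be predictable vectors in the unit ball, let $V_t$ be as in (4), and put $S_t=\sum_{s<t}\eta_sx_s$. The method of mixtures [1] gives $\mathbb E[\det(V_t)^{-1/2}\exp(\frac12\|S_t\|^2_{V_t^{-1}})]\le1$. Since $V_t\preceq tI$, it follows that
$$\mathbb E\exp\big(\tfrac12\|S_t\|^2_{V_t^{-1}}\big)\le t^{d/2}. \tag{5}$$
This also holds conditionally on $(g,f)$.

**Bounded instances are linear.** Represent the actions by feature vectors that span $\mathbb R^{d'}$, where $d'\le d$. By John's theorem, we can choose coordinates in which their symmetric convex hull lies in the unit ball and contains the ball of radius $1/\sqrt{d'}$. A linear function bounded by $1$ on this hull has $\|\theta\|^2\le d$. Since $e^{d/4}\le2^{d/2}$, (2) holds.

**Condition (3) for linear instances.** Take $\mu_t=\langle\hat\theta_t,\cdot\rangle$ and $\sigma_t(x)=\|x\|_{V_t^{-1}}$. Under $\mathbb P^0$, we have $\hat\theta_t-\theta=V_t^{-1}(S_t-\theta)$, and so
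$$\Xi_t(g)\le\|\hat\theta_t-\theta\|_{V_t}^2\le2\|S_t\|^2_{V_t^{-1}}+2\|\theta\|^2.$$
By (2) and (5), $\mathbb E^0e^{\Xi_t(g)/8}\le(2t)^{d/2}$. The inequality $u\le2\log(1+u)$ on $[0,1]$ gives
$$\sum_{s\le t}\sigma_s^2(x_s)\le2\log\det V_{t+1}\le2d\log(t+1).$$

**Condition (3) for GP priors.** Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance. Under $\mathbb P^0$, the variable $\Xi_t(g)$ is a maximum of at most $|\mathcal X|$ squared standard Gaussians. Each of these has $\mathbb Ee^{Z^2/8}\le2$, so we may take $\beta_t=\log(2|\mathcal X|)$. The identity $\sum_{s\le t}\log(1+\sigma_s^2(x_s))=\log\det(I+K_t)$ from [21] gives $\Gamma_t=4\gamma_t$.

## B Proofs from Sections 3.1 and 3.2 (upper bounds)

### B.1 Proof of Lemma 1

Put $m_s=f(x_s)-g(x_s)$ and $\eta_s=y_s-f(x_s)$. Consider all variables up to and including the choice of $x_t$. On these, the likelihood ratio $Z_t=d\mathbb P/d\mathbb P^0$ satisfies
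$$\log Z_t=\sum_{s<t}\big(m_s\eta_s+\tfrac12m_s^2\big). \tag{6}$$
The KL divergence is therefore at most $\epsilon^2t/2$. Under $\mathbb P^0$, the measure $\pi_t$ is the conditional law of $g$ given $\mathcal H_t$. Hence $(g,\mathcal H_t)$ and $(g_t,\mathcal H_t)$ have the same law under $\mathbb P^0$, and both satisfy the assumed moment bound. The Donsker–Varadhan inequality gives both claims. ∎

### B.2 Proof of Lemma 2

Since $\mathcal A_t$ is independent of $g_t$, we have $\mathbb Eg_t(x_t)=\mathbb Ev(g_t)$. Write $\operatorname{avg}$ for the average over $s\in I$. Then
$$r_t=\operatorname{avg}r_s+\mathbb E\operatorname{avg}(g-g_t)(x_s)+\mathbb E(g_t-g)(x_t)+\mathbb E\big[\operatorname{avg}g_t(x_s)-v(g_t)\big].$$
We bound the last three terms in turn.

**Past actions.** For $\lambda>0$, let $\Psi(h,\mathcal H_t)=\lambda\sum_{s\in I}(y_s-h(x_s))$. Then $\log\mathbb E^0e^{\Psi(g,\mathcal H_t)}=\lambda^2|I|/2$. Lemma 1 with $\lambda=\epsilon\sqrt{t/|I|}$ gives
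$$\mathbb E\operatorname{avg}(y_s-g_t(x_s))\le\epsilon\sqrt{t/|I|}.$$
Also, $\mathbb E[g(x_s)-y_s]\le\epsilon$. The first term is thus at most $2\epsilon\sqrt{t/|I|}$.

**The current action.** By (3) and Lemma 1, both $\mathbb E\Xi_t(g)$ and $\mathbb E\Xi_t(g_t)$ are at most $8\beta_t+4\epsilon^2t$. By Cauchy–Schwarz,
$$\mathbb E(g_t-g)(x_t)\le\mathbb E\Big[\big(\sqrt{\Xi_t(g_t)}+\sqrt{\Xi_t(g)}\big)\sigma_t(x_t)\Big]\le6\big(\sqrt{\beta_t}+\epsilon\sqrt t\big)w_t. \tag{7}$$

**Action sets.** If the action set is fixed, then $g_t(x_s)\le v(g_t)$, and the last term is nonpositive.

For a linear instance, write $g_t=\langle\theta_t,\cdot\rangle$. Let $\bar x_s$ be the mean of $x_s$ over the draw of $\mathcal A_s$, with $\theta_s$ held fixed. Then $\langle\theta',\bar x_s\rangle\le v(\langle\theta',\cdot\rangle)$ for all $\theta'$ simultaneously. The vectors $x_s-\bar x_s$ are martingale differences with second moment at most $1$. The last term is therefore at most
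$$\mathbb E\langle\theta_t,\operatorname{avg}(x_s-\bar x_s)\rangle\le\sqrt{\mathbb E\|\theta_t\|^2/|I|}.$$
Finally, (2) and Lemma 1 give $\mathbb E\|\theta_t\|^2\le2d+2\epsilon^2t$. ∎

### B.3 Proofs of Theorems 1 and 2

Let $I_j=\{2^j,\dots,2^{j+1}-1\}$, and define
$$\rho_j=2^{-j}\sum_{t\in I_j}r_t,\qquad W_j=\sum_{t\in I_j}w_t^2,\qquad b_j=\beta_{2^{j+1}},\qquad G_j=\Gamma_{2^{j+1}}.$$
Then $\sum_{i\le j}W_i\le G_j$, and
$$R_T\le2\epsilon T+\sum_{j\le\log_2T}2^j\rho_j. \tag{8}$$
Let $j_0$ be the largest integer with $2^{j_0+1}\le1/(4\epsilon^2L)$. We have $1\le j_0\le CL$ and $2^{-j_0/2}\le4\epsilon\sqrt L$.

**Early epochs.** Let $t\le1/(4\epsilon^2L)$. In (6), we have $\frac12\sum m_s^2\le1$, and
$$\mathbb P\Big(\sum_{s<t}m_s\eta_s>1\Big)\le e^{-1/(2\epsilon^2t)}\le\epsilon^2.$$
Thus $\mathbb P(Z_t>e^2)\le\epsilon^2$.

The variable $\max_{\mathcal A_t}g-g(x_t)$ lies in $[0,2\|g\|_\infty]$. By Jensen's inequality, $\mathbb E\|g\|_\infty^2\le\mathbb E\Xi_1(g)\le8\beta_1$. Splitting on the event $\{Z_t\le e^2\}$ and applying Cauchy–Schwarz on its complement, we obtain
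$$r_t\le e^2r_t^0+6\epsilon\sqrt{\beta_1},$$
where $r_t^0$ is the value of $r_t$ under $\mathbb P^0$.

Since $\mathbb E^0v(g_t)=\mathbb E^0v(g)$, we have $r_t^0=\mathbb E^0(g_t-g)(x_t)$. We bound this by (7) with $\epsilon=0$ and average over $I_j$. This gives
$$\rho_j\le C\sqrt{b_jG_j2^{-j}}+6\epsilon\sqrt{\beta_1}\qquad(j\le j_0). \tag{9}$$

**Later epochs.** For $i<j$, apply Lemma 2 with $I=I_i$ and average over $t\in I_j$. By Cauchy–Schwarz,
$$\rho_j\le\rho_i+C\epsilon2^{(j-i)/2}+C\big(\epsilon+\sqrt{b_j2^{-j}}\big)\sqrt{W_j}+C\sqrt{d2^{-i}}. \tag{10}$$
The last term is absent when the action set is fixed.

**Regret for linear instances.** Here $b_j,G_j\le Cd(j+1)$. By (9), the epochs $j\le j_0$ contribute at most $Cd\sqrt T\log(2T)+C\epsilon\sqrt d\,T$ to (8). Also, $\rho_{j_0}\le C\epsilon dL^{3/2}$.

Fix $J>j_0$ and put $h=\lceil\log_2d\rceil$. Split the integers strictly between $j_0$ and $J$ into $h$ residue classes modulo $h$, some of which may be empty. One class $\mathcal J$ satisfies $\sum_{j\in\mathcal J}W_j\le CdJ/h$.

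Apply (10) along the increasing sequence formed by $j_0$, the elements of $\mathcal J$, and $J$. There are at most $J/h+2$ steps, each of length at most $h$. Their contributions are bounded as follows.

- The terms $\epsilon2^{(j-i)/2}$ sum to at most $C\epsilon\sqrt d\,(J/h+1)$.
- By Cauchy–Schwarz, $\epsilon\sum_{j\in\mathcal J}\sqrt{W_j}\le C\epsilon\sqrt d\,(J/h+1)$.
- For the final step, $\epsilon\sqrt{W_J}\le C\epsilon\sqrt{dJ}\le C\epsilon\sqrt d\,(J/h+h)$.
- The remaining terms sum to at most $C\sum_{j\ge j_0}d(j+1)2^{-j/2}\le C\epsilon dL^{3/2}$.

Since $h\le C\sqrt d$, we obtain $\rho_J\le C\epsilon(dL^{3/2}+\sqrt d\,J/h)$. Substituting into (8) proves Theorem 1.

**Regret for GP priors.** For $j\le\log_2T$, we have $b_j=\beta$ and $G_j\le4\gamma$. For those $j\le j_0$, we also have $\epsilon\le2^{-j/2}$, so (9) gives $\rho_j\le C\sqrt{\beta\gamma2^{-j}}$. For $j_0<J\le\log_2T$, apply (10) to consecutive epochs:
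$$\rho_J\le C\sqrt{\beta\gamma}\,2^{-j_0/2}+C\epsilon J+C\epsilon\sum_{j\le J}\sqrt{W_j}\le C\epsilon\big(\sqrt{\beta\gamma L}+J+\sqrt{\gamma J}\big).$$
Substituting into (8) proves Theorem 2. ∎

## C Proof of Theorem 3 (amplification)

**Two random codes.** Put $p=d-1$, $M=\lceil e^{p/100}\rceil$ and $G=\mathcal N(0,I_p)$. Let $\mathbb B$ be the centered ball of radius $\frac54\sqrt p$. For large $p$, there are families $\mathcal U=(u_i)_{i\le M}$ and $\mathcal U'=(u_i')_{i\le M}$ with the following properties.

- (a) All their vectors have norms in $[\frac34\sqrt p,\frac54\sqrt p]$.
- (b) For all $i,j$, we have $\langle u_j',u_i\rangle/\|u_i\|<\frac12\sqrt p$.
- (c) Let $Q=\{u\in\mathbb B:q(u)>0\}$, where $q$ is any polynomial of degree at most two. The fraction of each family that lies in $Q$ is within $e^{-p/300}$ of $G(Q)$.

To see this, draw all the vectors independently from $G$. By Gaussian concentration, (a) fails with probability at most $4Me^{-p/50}$, and (b) fails with probability at most $M^2e^{-p/8}$. The sets in (c) have VC dimension at most $(p+1)^2$. By uniform convergence and Markov's inequality, (c) fails with probability at most $Cpe^{p/300-p/200}$. All three bounds tend to zero.

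The next lemma is an adaptive version of soft covering [12].

**Lemma 3.** *There is an absolute constant $\alpha\in(0,1)$ such that the following holds for large $p$ and $ns^2\le\alpha p$. Consider a randomized strategy that adaptively queries $n$ unit vectors $z_j$ and observes $s\langle u,z_j\rangle+\mathcal N(0,1)$. Let $P_{\mathcal U}$ and $P_{\mathcal U'}$ be the laws of its transcript, including its random seed, when $u$ is uniform on $\mathcal U$ and on $\mathcal U'$. Then $\mathrm{TV}(P_{\mathcal U},P_{\mathcal U'})\le1/50$.*

*Proof.* Let $P_G$ be the law of the transcript when $u\sim G$. In that case, the posterior is $\mathcal N(\mu,\Sigma)$ with $\Sigma^{-1}=I+s^2\sum_jz_jz_j^\top$. Let $\Lambda$ be its density with respect to $G$. By Bayes' rule, $dP_{\mathcal U}/dP_G=\frac1M\sum_i\Lambda(u_i)$. Since $\Sigma^{-1}\succeq I$,
$$\log\Lambda(u)=\tfrac12\log\det\Sigma^{-1}-\tfrac12\|u-\mu\|^2_{\Sigma^{-1}}+\tfrac12\|u\|^2\le\tfrac12ns^2+\|u\|\|\mu\|.$$
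Under $P_G$, we have $\mathbb E\|\mu\|^2=\mathbb E\operatorname{tr}(I-\Sigma)\le\mathbb E\operatorname{tr}(\Sigma^{-1}-I)\le\alpha p$. Thus $\|\mu\|^2\le\sqrt\alpha\,p$ with probability at least $1-\sqrt\alpha$. If $\alpha$ is small enough, then $\sup_{\mathbb B}\Lambda\le e^{p/400}$ on this event.

Within $\mathbb B$, the superlevel sets of $\Lambda$ have the form in (c). Integrating over levels gives
$$\frac1M\sum_i\Lambda(u_i)\ge\int_{\mathbb B}\Lambda\,dG-e^{-p/300}\sup_{\mathbb B}\Lambda.$$
The integral is the posterior mass of $\mathbb B$, whose expectation under $P_G$ is $G(\mathbb B)$. Hence
$$\mathrm{TV}(P_{\mathcal U},P_G)=\mathbb E_{P_G}\Big(1-\frac{dP_{\mathcal U}}{dP_G}\Big)_+\le G(\mathbb B^c)+\sqrt\alpha+e^{p/400-p/300}.$$
This is at most $1/100$ for small $\alpha$ and large $p$. The same argument applies to $\mathcal U'$. ∎

**The instance.** Set
$$n=\lceil100e^6\epsilon^{-2}\rceil,\qquad s=\sqrt{\alpha p/n},\qquad\Delta=s\sqrt p.$$
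Then $c\epsilon d\le\Delta\le1/200$. There is one *safe* action $e_1=(1,0)\in\mathbb R\times\mathbb R^p$, and there are $M$ *risky* actions $(0,u_i/\|u_i\|)$. The prior is uniform over the $2M$ parameters
$$\text{type A: }\big(\tfrac\Delta2-\epsilon,\ su_i\big),\qquad\text{type B: }\big(\tfrac\Delta2,\ su_i'\big).$$
The true function is $f=\langle\theta+\epsilon e_1,\cdot\rangle$. The instance is bounded and satisfies (1). By (a) and (b), TS plays a risky action exactly when it samples a parameter of type A.

From now on, condition on $\theta$ having type A. The safe action then has true mean $\Delta/2$ and regret at least $\Delta/4$.

**Posterior odds.** Suppose that TS has made $i$ risky plays and $j$ safe plays. The posterior odds of type A against type B equal $D_iE_j$, where $D_i$ is the Bayes factor of the risky observations and
$$E_j=\exp\Big(-\epsilon\sum_{l\le j}\eta_l'-\epsilon^2j/2\Big).$$
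Here $\eta_l'$ is the noise in the $l$-th safe play.

Regard the internal randomness of TS and the sequence of safe rewards as a random seed. The first $n$ risky plays then form a strategy as in Lemma 3, padded with arbitrary queries if there are fewer than $n$. The factor $D_i$ is the likelihood ratio $dP_{\mathcal U}/dP_{\mathcal U'}$ after $i$ queries. Let $\mathcal E=\{\max_{i\le n}D_i>2\}$. Stopping at the first crossing shows that $P_{\mathcal U'}(\mathcal E)\le P_{\mathcal U}(\mathcal E)/2$. By Lemma 3, $P_{\mathcal U}(\mathcal E)\le0.04$.

Next, $\exp(-\frac\epsilon2\sum_{l\le j}\eta_l'-\epsilon^2j/8)$ is a nonnegative martingale with mean one. By Ville's inequality, with probability at least $1-e^{-3}$, we have $E_j\le e^{6-\epsilon^2j/4}$ for all $j$.

**Exploration stops.** Let $\tau$ be the first round at whose start $D_i>2$, or $E_j>e^{6-\epsilon^2j/4}$, or $i=n$. In a round before $\tau$ with $j$ earlier safe plays, the odds of a risky play are at most $o_j=2e^{6-\epsilon^2j/4}$. The number of risky plays in such rounds is therefore dominated by a geometric variable with mean $o_j$.

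Since $\sum_jo_j\le10e^6\epsilon^{-2}\le n/10$, Markov's inequality shows that $n$ risky plays occur before $\tau$ with probability at most $0.1$. Altogether, $\tau=\infty$ with probability at least $1-0.04-e^{-3}-0.1\ge0.8$. On this event, TS makes fewer than $n$ risky plays in total. Type A has probability $1/2$, so for $T\ge2n$,
$$R_T\ge\tfrac12\cdot0.8\cdot\tfrac T2\cdot\tfrac\Delta4\ge c\epsilon dT.\qquad∎$$

## D Proofs of Theorem 4 and Corollary 1 (drift)

### D.1 Proof of Theorem 4

**The instance.** Put
$$K=\lfloor d/2\rfloor-1,\qquad\Delta=\epsilon\sqrt K/10,\qquad H=\lfloor1/(2\Delta)\rfloor.$$
By the choice of $d_0$, we may assume that $K$ is large and that $\epsilon$ and $\Delta$ are small. The actions are $(0,1)$ and the pairs $(m,b)$ with $1\le m\le H$ and $1\le b\le K$. We call $m$ the *level* of an action.

Let $g^\circ(m,b)=\epsilon-m\Delta$. For $1\le n\le H$ and $1\le a\le K$, define a hypothesis of level $n$ by
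$$h_{n,a}(m,b)=\Delta\big(-n+\mathbf 1\{m-n\text{ odd}\}+2\cdot\mathbf 1\{m-n\text{ even},\ b=a\}\big)-\epsilon^3\frac{(m-n)^2}{H^2}.$$
The unique maximizer of $g^\circ$ is $(0,1)$, and that of $h_{n,a}$ is $(n,a)$. All these functions take values in $[-1,1]$. They lie in the span of $m$, $m^2$, and the $2K$ indicators of the values of $(m\bmod2,\,b)$. This span has dimension at most $d$.

Set $t_0=\lceil\epsilon^{-5}\rceil$, $t_n=(40K)^nt_0$ and $B_n=5t_{n-1}$. The prior is proportional to weight $1$ on $g^\circ$ and weight $\exp(-\Delta^2B_n/2)$ on each $h_{n,a}$. There are $KH+1\le\epsilon^{-2}$ hypotheses, so $\pi(g^\circ)\ge1/2$. We let $f=g-\epsilon$ and condition on $g=g^\circ$. Thus $f(m,b)=-m\Delta$.

**Scores.** Up to an error of at most $\epsilon^3$, we have $h_{n,a}-f=\Delta e_{n,a}$, where
$$e_{n,a}(m,b)=m-n+\mathbf 1\{m-n\text{ odd}\}+2\cdot\mathbf 1\{m-n\text{ even},\ b=a\}.$$
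We use the following properties of $e_{n,a}(m,b)$.

- For $m=n-1$, it is $0$.
- For $m=n$, it is $2\cdot\mathbf 1\{b=a\}$.
- For $m>n$, it is at least $2$.
- For $m\le n-2$, its absolute value is at most $n-m$.

We call the choice made after $t$ completed rounds *step $t$*. Define the scores
$$F_t(g^\circ)=\frac{100t}K,\qquad F_t(h_{n,a})=B_n+\sum_{s\le t}e_{n,a}(x_s)^2.$$
Up to a term common to all hypotheses, the log posterior weight of $h$ at step $t$ is
$$-\tfrac12\Delta^2F_t(h)+\sum_{s\le t}\eta_s(h-f)(x_s)+O(\epsilon^3t).$$

Let $\bar t=\max\{t,t_0\}$. Since $|h-f|\le2$, the noise sum exceeds $\epsilon^2\bar t/1000$ in absolute value with probability at most $2e^{-c\epsilon^4\bar t}$. Also, TS samples a hypothesis whose log weight is more than $\epsilon^2\bar t/1000$ below the largest with probability at most $\epsilon^{-2}e^{-\epsilon^2\bar t/1000}$. Summed over all steps and hypotheses, these probabilities total at most $1/2$ for small $\epsilon$.

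Since $\Delta^2/(2K)=\epsilon^2/200$, it follows that, with probability at least $1/2$,
$$\text{for all }t,\text{ the hypothesis sampled at step }t\text{ has score at most }\min_hF_t(h)+\bar t/K. \tag{11}$$
The rest of the proof is deterministic on this event.

Let $N_m(t)$ and $N_{m,b}(t)$ count the plays of level $m$ and of action $(m,b)$ in the first $t$ rounds. Suppose that no level above $n$ has been played, and that $N_m(t)\le t_{m+1}$ for all $m\le n-2$. The levels $m\le n-2$ then contribute at most
$$t_{n-1}\sum_{l\ge2}l^2(40K)^{2-l}\le B_n$$
to each score $F_t(h_{n,a})$. Choosing the least played $a$ gives
$$\min_aF_t(h_{n,a})\le2B_n+\frac{4N_n(t)}K,\qquad\text{where }2B_n=\frac{t_n}{4K}. \tag{12}$$

**Descent.** We prove two statements by induction on $n=1,\dots,H$. For the last level, we redefine $t_{H+1}=\infty$.

- $(P_n)$: In the first $t_n$ rounds, no level above $n$ is played. Moreover, $N_n(t_n)\ge t_n/2$, and $N_m(t_n)\le t_{m+1}$ for all $m<n$.
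- $(Q_n)$: Every step $t\in[t_n,t_{n+1})$ plays level $n$ or level $n+1$.

*Proof of $(P_1)$.* At a step $t<t_1$, comparison with $g^\circ$ in (11) shows that the sampled score is at most $101t_1/K<B_2$. So only levels $0$ and $1$ are played. If $g^\circ$ is sampled at such a step with $t\ge t_0$, then (11) and (12) give
$$\frac{100t}K\le\frac{t_1}{4K}+\frac{5t}K,$$
that is, $t\le t_1/380$. Hence $N_0(t_1)\le t_1/2$.

*$(P_n)$ implies $(Q_n)$.* Let $t\in[t_n,t_{n+1})$, and suppose that $(Q_n)$ holds for the earlier steps in this range. If level $n+1$ has not yet been played, then (12) gives $\min_hF_t(h)\le5t/K$.

Otherwise, let $\tau\in[t_n,t)$ be the step at which it was first played. The preceding case and (11) give $B_{n+1}\le6\tau/K$. Applying (12) to level $n+1$ now gives $\min_hF_t(h)\le16t/K$.

In both cases, the sampled score is at most $17t/K$. This excludes every hypothesis outside levels $n$ and $n+1$:

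- The hypothesis $g^\circ$ has score $100t/K$.
- A hypothesis of level below $n$ has score at least $4(N_n(t)+N_{n+1}(t))\ge2t$.
- A hypothesis of level above $n+1$ has score at least $B_{n+2}>t$.

*$(P_n)$ and $(Q_n)$ imply $(P_{n+1})$ for $n<H$.* Only the bound on $N_{n+1}(t_{n+1})$ needs proof. Suppose that $(n,a)$ is played at a step $t\in[t_n,t_{n+1})$. By (11), and by (12) for level $n+1$,
$$4N_{n,a}(t)+4N_{n+1}(t)\le F_t(h_{n,a})\le\frac{t_{n+1}}{4K}+\frac{4N_{n+1}(t)}K+\frac tK.$$
Thus $N_{n,a}(t)\le5t_{n+1}/(16K)$. Level $n$ is therefore played at most $5t_{n+1}/16+K$ times in this range. It follows that
$$N_{n+1}(t_{n+1})\ge t_{n+1}-t_n-\tfrac5{16}t_{n+1}-K\ge\tfrac12t_{n+1}.$$

**Regret.** We have shown that, with overall probability at least $1/4$, every step $t\ge t_n$ has regret at least $n\Delta$, for all $n\le H$. In particular, every step $t\ge t_H$ plays level $H$, which consists of the minimizers of $f$.

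For $T\ge\epsilon^{-12}$, we have $T/(2t_0)\ge\sqrt T\ge40K$. Hence $t_n\le T/2$ for some $n\le H$ with $n\ge\min\{H,\,c\log T/\log d\}$. Since $H\Delta\ge1/4$,
$$R_T\ge\tfrac14\lfloor T/2\rfloor\,n\Delta\ge cT\min\Big\{1,\ \epsilon\sqrt d\,\frac{\log T}{\log d}\Big\}.\qquad∎$$

### D.2 Proof of Corollary 1

For $T\ge\epsilon^{-2}$, we have $\sqrt T\log(2T)\le C\epsilon LT$. The upper bound follows from Theorem 1 and the trivial bound $R_T\le3T$.

If $T\ge\epsilon^{-12}$, Theorems 3 and 4 give $\mathfrak R\ge cU$. Otherwise, $U\le C\epsilon dLT$, and Theorem 3 gives $\mathfrak R\ge cU/L$.

Under the final condition of the corollary, $T\ge\epsilon^{-12}$ and $dL^{3/2}\le\sqrt d\log T/\log d$. Both bounds are then of order $U$. ∎

## E Proof of Theorem 5 (contextual Gaussian setting)

Throughout, $\kappa=\epsilon/4$ is sufficiently small, and $t_0=\lceil\kappa^{-13}\rceil$.

**A good event.** Let $n_t$ be the number of forced rounds before round $t$. With probability at least $1/2$, for all $t\ge t_0$,
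$$\|\theta_t-\hat\theta_t\|_{V_t}\le t^{1/4},\qquad\|S_t\|_{V_t^{-1}}\le t^{1/4},\qquad|n_t-t/2|\le t^{3/4}. \tag{13}$$
For TS, the square of the first quantity is $\chi^2_2$-distributed. For the other algorithms in the theorem, the first bound is assumed. The second bound follows from (5), and the third from Hoeffding's inequality. Each fails with probability at most $Cte^{-c\sqrt t}$, so a union bound over $t\ge t_0$ suffices. We work on the event (13) from now on.

**Reduction to two variables.** Let $z_0,z_1,\dots$ be the choices made in the choice rounds, and put $\omega_i=1/(1+z_i^2)\in[0.99,1]$. After $j$ choice rounds, define
$$\Omega_j=\sum_{i<j}\omega_i,\qquad\bar z_j=\frac1{\Omega_j}\sum_{i<j}\omega_iz_i,\qquad D_j=\sum_{i<j}\omega_i(z_i-\bar z_j)^2,\qquad\nu_j=\frac{D_j}{\kappa^2j}.$$
Suppose that $z_j$ is chosen in a round $t\ge t_0$. The matrix $M_t=V_t-I$ has the quadratic form
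$$u^\top M_tu=\Omega_j(u_1+\bar z_ju_2)^2+(D_j+\kappa^2n_t)u_2^2.$$
In particular, $M_t\succeq c\kappa^2tI$.

The misspecification adds $(0,4\kappa^2n_t)$ to $\sum_{s<t}y_sx_s$. The least-squares estimate without noise or regularization is therefore
$$\theta_t^\circ=\theta+M_t^{-1}(0,4\kappa^2n_t)=(a-q_t\bar z_j,\ q_t-b),\qquad q_t=\frac4{1+\nu_jj/n_t}.$$
Its first coordinate is at least $0.6$. Since $\hat\theta_t-\theta_t^\circ=V_t^{-1}(S_t-\theta_t^\circ)$, (13) gives
$$\|\theta_t-\theta_t^\circ\|\le Ct^{-1/4}/\kappa\le C\kappa^{9/4}.$$
Replacing $j/n_t$ by $1$ changes $q_t$ by $O(t^{-1/4})$, uniformly in $\nu_j$.

For a vector $(u_1,u_2)$ with $u_1>0$, the maximizing $z$ is $u_2/u_1$ clipped to $[0,\ell]$. Consequently,
$$z_j=\operatorname{clip}_{[0,\ell]}(\bar z_j+\alpha_j+\xi_j),\qquad|\xi_j|\le\kappa^2, \tag{14}$$
where $\alpha_j=A(\bar z_j,\nu_j)$ and
$$A(z,\nu)=\frac{q-b}{a-qz}-z,\qquad q=\frac4{1+\nu}.$$

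On $[0,1/10]\times[0,\infty)$, the function $A$ is $C$-Lipschitz. Direct substitution gives $A>0.1$ for $\nu\le1/2$, and $A<-0.1$ for $\nu\ge5$. For $\nu\le5$,
$$\frac{\partial A}{\partial\nu}=-\frac{4(a-bz)}{(a-qz)^2(1+\nu)^2}\le-c.$$

**One step of the dynamics.** Put $\delta_j=z_j-\bar z_j$ and $\lambda_j=\omega_j/\Omega_{j+1}\in[\frac1{2(j+1)},\frac2{j+1}]$. The update formulas for a weighted mean and variance give
$$\bar z_{j+1}-\bar z_j=\lambda_j\delta_j,\qquad-\frac{\nu_j}{j+1}\le\nu_{j+1}-\nu_j\le\frac{\delta_j^2/\kappa^2-\nu_j}{j+1}. \tag{15}$$
Since $\nu_j\le\kappa^{-2}$ and $j\ge t_0/4$, we always have $|\alpha_{j+1}-\alpha_j|\le\kappa/8$.

Now suppose that $|\alpha_j|\le\kappa/2$. Then $1/2<\nu_j<5$, and (14) gives $|\delta_j|\le0.6\kappa$. By (15), $\nu_j$ decreases by at least $0.14/(j+1)$, while $\bar z_j$ moves by at most $2\kappa/(j+1)$. Hence
$$|\alpha_j|\le\kappa/2\quad\Longrightarrow\quad\alpha_{j+1}\ge\alpha_j+\frac c{j+1}. \tag{16}$$
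It follows that once $\alpha_j\ge\kappa/4$, this remains true forever.

**Three stages.** Let $j_0$ be the index of the first choice made at or after round $t_0$. We make no assumption about the state at that time.

*Stage 1: $\alpha_j<-\kappa/4$.* By (14), $z_j\le\max\{0,\bar z_j-\kappa/8\}$, so $\bar z_j$ does not increase. While $\bar z_j>\kappa/8$, it decreases by at least $\kappa/(16(j+1))$ per step. If the stage lasts long enough, then $\bar z_j\le\kappa/8$ by some index $j_1\le Cj_0e^{16\ell/\kappa}$.

For the rest of the stage, $z_j=0$, and so $D_j\le\sum_{i<j}\omega_iz_i^2\le j_1$. At $j=\lceil2j_1/\kappa^2\rceil$, this would give $\nu_j\le1/2$ and hence $\alpha_j>0$. The stage therefore ends by that index.

*Stage 2: $-\kappa/4\le\alpha_j<\kappa/4$.* By (16), $\alpha_j$ increases. It reaches $\kappa/4$ before $j$ has grown by more than a constant factor.

*Stage 3: $\alpha_j\ge\kappa/4$.* This stage never ends. By (14), $z_j\ge\min\{\ell,\bar z_j+\kappa/8\}$, so $\bar z_j$ does not decrease. It rises by at least $\kappa/(16(j+1))$ per step until it reaches $\ell-\kappa/8$. This happens before $j$ has grown by a further factor $Ce^{16\ell/\kappa}$. From then on, $z_j=\ell$.

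By (13), the number of rounds is within a constant factor of $j$. The algorithm therefore plays $x(\ell)$ in every choice round after time
$$C\kappa^{-15}e^{32\ell/\kappa}\le\epsilon^{-16}e^{128\ell/\epsilon}.$$

**Regret.** Given $T\ge\epsilon^{-32}$, take $\ell=\min\{1/10,\ \epsilon\log T/512\}$. The time above is then at most $T^{3/4}\le T/2$. By (13), at least $T/8$ of the rounds in $(T/2,T]$ are choice rounds, and each has regret at least $\ell$. The event $\theta\in[1,2]\times[-2,-1]$ has constant probability under $\mathcal N(0,I_2)$. Hence
$$R_T\ge c\ell T\ge cT\min\{1,\epsilon\log T\}.\qquad∎$$
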